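\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\Jac}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\corr}{cor}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Iterated Correlation Matrices as Volume-Expanding Dynamics:\\ Generic Limits and Convergence of CONCOR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The CONCOR clustering algorithm repeatedly replaces an $n\times n$ matrix by the correlation matrix of its rows. It has been observed since 1968 that the iterates tend to a matrix of signs, which splits the data in two. Other limits exist, and they were known to be exceptional only for $n\le4$. We prove that they are exceptional for every $n$: for almost every input, a bipartition is the only possible limit. We also show that almost every orbit collapses to rank at most $11$, whatever the value of $n$, and converges whenever its mean correlation is asymptotically at most $1/9$. Finally, for $n\times p$ Gaussian data with $3\le p=O(n)$, we prove that CONCOR converges to a nearly balanced bipartition with probability tending to one. The proofs lift the iteration to the cone of positive definite matrices. There it is injective wherever it preserves rank, its Jacobian has explicit lower bounds, and its linearization at a fixed point obeys an exact trace identity.
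\end{abstract}

\textbf{AMS subject classifications (MSC2020):} 62H30, 68T05, 37C75, 15B48, 60B20.

\section{Introduction}

Clustering by repeated correlation is one of the oldest procedures in unsupervised learning. One computes the Pearson correlations between the rows of a data matrix, then the correlations between the rows of the result, and so on. McQuitty \cite{mcq} observed that the entries approach $\pm1$, so that the limit divides the objects into two groups. Breiger, Boorman and Arabie \cite{bba} developed the method under the name CONCOR, and it became a standard tool for blockmodelling social networks. Chen \cite{chen} later used the same sequence for seriation and visualization, and documented the rapid decrease of its numerical rank.

Explaining this behavior has proved difficult. Schwartz \cite{schwartz} analysed iterated \emph{covariances} through matrix powers. The normalization in the Pearson coefficient changes at every step, so his argument does not extend to correlations. He also exhibited fixed points that are not matrices of signs. Kruskal \cite{kruskal} proved that sign matrices attract nearby orbits, and quadratic local bounds are given in \cite{ahlocal}. Experiments with random inputs of order up to $2000$ support convergence from a typical start \cite{ahemp}.

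Global results are recent, and to our knowledge they cover only three objects \cite{ah3} and four objects \cite{four}. In those cases orbits converge, and almost all of them end at a sign matrix. For general $n$, two basic questions have remained open. Can a limit that is not a bipartition occur with positive probability? Does the algorithm converge on large random data? The purpose of this paper is \emph{to answer the first question for every $n$, and the second for Gaussian data}.

\subsection{Mathematical framework and main results}

Fix $n\ge3$ and let $J=J_n=I-\frac1n\one\one^\top$. For a symmetric matrix $P$ with positive diagonal, put $\corr(P)=\diag(P)^{-1/2}P\diag(P)^{-1/2}$. CONCOR is the iteration
\begin{equation}\label{eq:F}
R_{k+1}=F(R_k):=\corr(R_kJR_k)=\Delta_kR_kJR_k\Delta_k,\qquad \Delta_k:=\diag(R_kJR_k)^{-1/2}.
\end{equation}
For data $Z\in\R^{n\times p}$ it starts from $R_0=\corr(ZJ_pZ^\top)$. A \emph{sign matrix} is a matrix $ss^\top$ with $s\in\{\pm1\}^n\setminus\{\pm\one\}$, and every sign matrix is fixed by $F$. The \emph{mean correlation} of $R$ is $\overline R=n^{-2}\sum_{i,j}R_{ij}$.

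Let $\M_d$ be the manifold of $n\times n$ correlation matrices of rank $d$. We call a set \emph{negligible} if it meets each of $\M_2,\dots,\M_n$ in a set of volume zero, and ``almost every $R_0$'' means every $R_0\in\M_2\cup\dots\cup\M_n$ outside a negligible set. The map $Z\mapsto R_0$ is almost everywhere a submersion onto $\M_{\min(n,p-1)}$. Such statements therefore hold for Lebesgue-almost every data matrix with $p\ge3$.

Our first result, Theorem~\ref{thm:limits}, is that the orbits converging to anything other than a sign matrix form a negligible set. It needs no classification of the fixed points. An exact trace computation shows that every fixed point of rank at least two has a multiplier of real part at least $3/2$.

Instability of fixed points does not exclude cycles or more complicated attractors. To rule these out we prove that the dynamics expands volume along a family of invariant leaves. This gives Theorem~\ref{thm:conv}: almost every orbit has asymptotic rank at most $11$, and almost every orbit with $\limsup_k\overline R_k\le1/9$ converges to a sign matrix. Theorem~\ref{thm:gauss} verifies the last condition, with high probability, for Gaussian data.

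We do not prove that almost every orbit converges for each fixed $n\ge5$. Section~\ref{sec:concl} describes the case that is left.

\subsection{Summary of main contributions and plan of the paper}

\begin{itemize}
\item \textbf{A lift to the positive cone.} Section~\ref{sec:lift} rewrites \eqref{eq:F} as a particle system on a sphere, and then as the evolution of a metric over fixed particles.
\item \textbf{Volume expansion.} Section~\ref{sec:vol} bounds the Jacobian of the lifted map from below and deduces that the map is injective.
\item \textbf{Generic limits and rank collapse.} Section~\ref{sec:long} transfers estimates from matrices of low rank to orbits of any rank, and proves the two theorems on almost every orbit.
\item \textbf{Convergence on random data.} Section~\ref{sec:random} controls the mean correlation along the whole orbit. It also shows that the number of iterations cannot be bounded independently of $n$.
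\end{itemize}

Two ideas that we use are classical. One is the cone argument behind saddle avoidance \cite{lee}. The other is to prove almost global convergence by finding a measure that the dynamics expands, as in Rantzer's dual of Lyapunov's theorem \cite{rantzer}.

Throughout, $\sigma_1\ge\sigma_2\ge\cdots$ are singular values, $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean or Frobenius norm.

\section{From Correlation Matrices to the Positive Cone}\label{sec:lift}

\subsection{Compactness and asymptotic rank}

Let $\mathcal S$ be the affine space of symmetric matrices with unit diagonal. The map $F$ is real analytic on the open subset of $\mathcal S$ where no row is constant. This subset contains every correlation matrix except $\one\one^\top$. We write $\omega(R_0)$ for the set of limit points of an orbit, and
\[
\M_d^+:=\{R\in\M_d:\ R\neq\one\one^\top,\ F(R)\in\M_d\},
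\]
which is open in $\M_d$.

\begin{lemma}\label{lem:rank}
Let $R_0\neq\one\one^\top$ be a correlation matrix. Its orbit is defined for all $k$. There is an integer $r\ge1$, the \emph{asymptotic rank}, such that $\omega(R_0)$ is a nonempty compact subset of $\M_r^+$ and $\sigma_{r+1}(R_k)=O(\vartheta^{2^k})$ for some $\vartheta<1$. If $r=1$, then $R_k$ converges to a sign matrix at the same rate.
\end{lemma}

\begin{proof}
Let $R\ne\one\one^\top$ be a correlation matrix, and let $\delta=1-R_{ab}>0$, where $R_{ab}$ is its smallest entry. The centered rows $a$ and $b$ have norm at most $\sqrt n\,\delta/2$. Their inner products with $e_a-e_b$ are $\delta$ and $-\delta$. After normalization they are therefore at squared distance at least $8/n$, so $F(R)_{ab}\le1-4/n$. Thus, for $k\ge1$, the matrix $R_k$ lies in the compact set of correlation matrices that have an entry at most $1-4/n$. On this set $F$ is continuous, and $\|\Delta_k\|^2\le L$ for some $L=L(n)$.

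Since $0\preceq RJR\preceq R^2$ for every symmetric $R$,
\begin{equation}\label{eq:square}
\sigma_j(F(R))\le\|\diag(RJR)^{-1}\|\,\sigma_j(R)^2 .
\end{equation}
Hence, for each $j$, either $\sigma_j(R_k)\ge1/L$ for all $k\ge1$, or $\sigma_j(R_k)=O(\vartheta^{2^k})$. Let $r$ be the number of indices of the first kind. Then $r\geq1$, because $\sigma_1\ge1$, and $F(\omega(R_0))\subset\omega(R_0)\subset\M_r$.

If $r=1$, the limit points are finitely many fixed points. So $|R_{k+1}-R_k|\to0$ and the orbit converges. The rate follows from the interlacing bound $1-|R_{ab}|\le\sigma_2(R)$.
\end{proof}

\subsection{Particles on the sphere and an evolving metric}

Write $R\in\M_d$ as the Gram matrix of unit vectors $x_1,\dots,x_n\in\R^d$. Let $m$ and $\Sigma$ be the mean and the covariance of their empirical measure. Then $\overline R=|m|^2$, and $F(R)$ is the Gram matrix of the vectors
\begin{equation}\label{eq:particles}
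x_i'=\frac{\Sigma^{1/2}x_i}{|\Sigma^{1/2}x_i|}.
\end{equation}
In particular, $R\in\M_d^+$ if and only if $\Sigma\succ0$.

All particles undergo the same linear map, so we may freeze them and move the metric instead. Let $\mathcal P_d$ be the cone of positive definite $d\times d$ matrices. For a finitely supported probability measure $\mu$ on $\R^d\setminus\{0\}$, define
\[
\Phi_\mu(G):=\operatorname{Cov}_{x\sim\mu}\Big(\frac{Gx}{\sqrt{x^\top Gx}}\Big),\qquad G\in\mathcal P_d .
\]
This map does not change if the points of $\mu$ are multiplied by positive scalars, and
\begin{equation}\label{eq:equiv}
\Phi_\mu(g^\top Gg)=g^\top\Phi_{g_\#\mu}(G)\,g\qquad\text{for every invertible }g.
\end{equation}
We write $\Phi_X$ when $\mu$ is the empirical measure of the rows of $X\in\R^{n\times d}$. If $P=XGX^\top$ and $R=\corr(P)$, direct substitution gives
\begin{equation}\label{eq:lift}
X\Phi_X(G)X^\top=\tfrac1n\diag(P)^{1/2}RJR\diag(P)^{1/2},\qquad\text{so}\qquad F(R)=\corr\big(X\Phi_X(G)X^\top\big).
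\end{equation}

The congruence $G\mapsto g^\top Gg$ has determinant $(\det g)^{d+1}$ on symmetric matrices. It therefore preserves the measure
\[
\mathrm d\!\vol(G)=(\det G)^{-(d+1)/2}\,\mathrm dG .
\]
For $\mu$ on the unit sphere with covariance $\Sigma=\Phi_\mu(I)\succ0$, the Jacobian of $\Phi_\mu$ at $I$ with respect to $\vol$ is
\[
\Jac(\mu):=\frac{\det D\Phi_\mu(I)}{(\det\Sigma)^{(d+1)/2}} .
\]
By \eqref{eq:equiv}, the Jacobian of $\Phi_X$ at any $G$ equals $\Jac(\mu)$, where $\mu$ is the empirical measure of the normalized rows of $XG^{1/2}$. It depends only on $R=\corr(XGX^\top)$, and so defines a continuous function $\Jac(R)$ on $\M_d^+$.

\section{Volume Expansion}\label{sec:vol}

\subsection{Lower bounds for the Jacobian}

Let $\mu$ be supported on the unit sphere, and let $\E$ denote expectation over $x\sim\mu$. Put
\[
y=x-m,\qquad q_A=x^\top Ax,\qquad \tau=\tr\Sigma=1-|m|^2 .
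\]
The derivative of $Gx/\sqrt{x^\top Gx}$ at $G=I$ in the direction $A$ is $Ax-\frac12q_Ax$. Hence
\begin{equation}\label{eq:DPhi}
D\Phi_\mu(I)A=A\Sigma+\Sigma A-\tfrac12\E\big[q_A\,(xy^\top+yx^\top)\big].
\end{equation}

\begin{prop}\label{prop:jac}
Let $d\ge2$ and $\Sigma\succ0$. Let $\tau'$ be the trace of the covariance after the step \eqref{eq:particles}. Then
\begin{align}
\Jac(\mu)&\ge2^{d(d-1)/2}\,(1-|m|)^d\,\big(1+\tfrac12|m|\big),\label{eq:jac1}\\
\Jac(\mu)\,(\tau'/\tau)^{1+d/2}&\ge2^{d(d-5)/2}\,(4d)^{-1-d/2}.\label{eq:jac2}
\end{align}
The right side of \eqref{eq:jac1} is positive, and it is at least $28/27$ when $|m|\le1/3$. The right side of \eqref{eq:jac2} exceeds $1$ when $d\ge12$.
\end{prop}

\begin{proof}
\textbf{Step 1: factorization.} Let $\mathcal H$ be the space of symmetric $d\times d$ matrices, of dimension $N=d(d+1)/2$, with the inner product
\[
\langle A,B\rangle=\E[Ay\cdot By]=\tr(A\Sigma B).
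\]
Let $\lambda_i$ be the eigenvalues of $\Sigma$. The determinant of this form in a Frobenius-orthonormal basis is
\begin{equation}\label{eq:gram}
\prod_{i\le j}\frac{\lambda_i+\lambda_j}2=\Pi(\Sigma)(\det\Sigma)^{(d+1)/2},\qquad \Pi(\Sigma):=\prod_{i<j}\frac{\lambda_i+\lambda_j}{2\sqrt{\lambda_i\lambda_j}}\ge1 .
\end{equation}
Define $V,W:\mathcal H\to L^2(\mu)$ and $K:\mathcal H\to\mathcal H$ by
\[
VB=x^\top By-\langle I,B\rangle,\qquad WB=m^\top By,\qquad K=\tfrac12V^*(V+W).
\]
Both $VB$ and $WB$ have mean zero. Since $q_A-m^\top Am=(x+m)^\top Ay$, we have $(V+W)A=q_A-\E q_A$. In particular $KI=0$. Now \eqref{eq:DPhi} gives
\[
\tr\big(B\,D\Phi_\mu(I)A\big)=2\langle A,B\rangle-\E[q_A\,x^\top By]=\big\langle(1-K)\big(2A-(\E q_A)I\big),B\big\rangle .
\]
The map $A\mapsto2A-(\E q_A)I$ fixes $I$ and doubles a complementary hyperplane. Therefore
\begin{equation}\label{eq:exact}
\Jac(\mu)=2^{N-1}\,\Pi(\Sigma)\,\det(1-K).
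\end{equation}

\textbf{Step 2: singular values.} Clearly $\|V\|\le1$, $\|W\|\le|m|<1$ and $\operatorname{rank}W\le d$. Moreover,
\[
(x^\top By)^2\le|By|^2\le\langle B,B\rangle\,y^\top\Sigma^{-1}y .
\]
For an orthonormal basis $(B_l)$ of $\mathcal H$, this gives $\sum_l(x^\top B_ly)^2\le y^\top\Sigma^{-1}y$. Taking expectations,
\[
\tr V^*V\le d-\langle I,I\rangle=d-1+|m|^2 .
\]

Let $V_0$ and $W_0$ be the restrictions of $V$ and $W$ to $I^\perp$, and let $K_0=\frac12V_0^*(V_0+W_0)$. Since $KI=0$, we have $\det(1-K)=\det(1-K_0)$. This number is positive because $\|K_0\|<1$. Put $t_1=\dots=t_{d-1}=1$, $t_d=|m|^2$ and
\[
\kappa_i=\tfrac12\big(t_i+\sigma_i(W_0)\big),\qquad 1\le i\le d .
\]
By the triangle inequality for Ky Fan norms, the singular values of $K_0$ are weakly majorized by $(\kappa_1,\dots,\kappa_d,0,\dots,0)$. By Weyl's majorant theorem, so are the moduli of its eigenvalues (see \cite[Chapter II]{bhatia}). The function $-\log(1-t)$ is convex and increasing on $[0,1)$, so
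\begin{equation}\label{eq:major}
\det(1-K)\ge\prod_{i=1}^d(1-\kappa_i).
\end{equation}
Inserting $\sigma_i(W_0)\le|m|$ and using \eqref{eq:exact} proves \eqref{eq:jac1}. That bound decreases in $|m|$. At $|m|=1/3$ it equals $\frac76\big(\frac23\,2^{(d-1)/2}\big)^d\ge\frac{28}{27}$.

\textbf{Step 3: a bound for arbitrary $m$.} We have $1-\kappa_i\ge\frac14(1-\sigma_i(W_0)^2)$, so \eqref{eq:major} gives
\[
\det(1-K)\ge4^{-d}\det(1-W_0^*W_0).
\]
Let $H=I-mm^\top$, which has determinant $\tau$, and set
\[
\tilde\Sigma=H^{-1/2}\Sigma H^{-1/2},\qquad \nu=\tr\tilde\Sigma=\tau+m^\top\Sigma m/\tau .
\]
Then $\langle(1-W^*W)A,B\rangle=\E[Ay\cdot HBy]=\tr(\tilde A\tilde\Sigma\tilde B)$, where $\tilde A=H^{1/2}AH^{1/2}$ and likewise for $\tilde B$. Applying \eqref{eq:gram} to both $\Sigma$ and $\tilde\Sigma$ gives
\[
\Pi(\Sigma)\det(1-W^*W)=\tau^{(d+1)/2}\,\Pi(\tilde\Sigma).
\]
Also $(1-W^*W)H^{-1}=I$. By Cramer's rule,
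\[
\frac{\det(1-W_0^*W_0)}{\det(1-W^*W)}=\frac{\langle I,H^{-1}\rangle}{\langle I,I\rangle}=\frac\nu\tau .
\]
In $\Pi(\tilde\Sigma)$, keep only the $d-1$ factors that contain the largest eigenvalue, which is at least $\nu/d$. Since $\det\tilde\Sigma=\det\Sigma/\tau\le\tau^{d-1}d^{-d}$, we obtain
\[
\Pi(\tilde\Sigma)\ge2^{1-d}(\nu/d)^{d/2}(\det\tilde\Sigma)^{-1/2}\ge2^{1-d}\nu^{d/2}\tau^{(1-d)/2}.
\]
Together with \eqref{eq:exact}, these estimates give
\begin{equation}\label{eq:nu}
\Jac(\mu)\ge2^{d(d-5)/2}\,\nu^{1+d/2}.
\end{equation}

\textbf{Step 4: small $\nu$ spreads the particles.} Let $\ell=|\Sigma^{1/2}x|$ and $a=x\cdot y=\tau-m\cdot y\ge0$. Then $\E a=\tau$ and $\E a^2=\tau\nu$. We have $\ell\le|\Sigma^{1/2}m|+|\Sigma^{1/2}y|$, with $|\Sigma^{1/2}m|^2\le\tau\nu$ and $\E|\Sigma^{1/2}y|^2\le\tau^2$. Hence $\E[a\ell]\le2\tau\sqrt{\tau\nu}$. Two applications of the Cauchy--Schwarz inequality now give
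\[
\sqrt{d\,\tau'}\ge\E\big[x'\cdot\Sigma^{-1/2}y\big]=\E[a/\ell]\ge\frac{(\E a)^2}{\E[a\ell]}\ge\frac12\sqrt{\tau/\nu}.
\]
Thus $\nu\tau'/\tau\ge1/(4d)$, and \eqref{eq:jac2} follows from \eqref{eq:nu}. Its right side exceeds $1$ exactly when $d-7+\frac{14}{d+2}>\log_2(4d)$, which holds for $d\ge12$.
\end{proof}

\subsection{Injectivity and negligible sets}

A map that folds can expand volume locally and still preserve a bounded open set. We next show that no folding occurs.

\begin{prop}\label{prop:inj}
Let $d\ge2$. The map $\Phi_\mu$ is an injective local diffeomorphism on $\{G\in\mathcal P_d:\Phi_\mu(G)\succ0\}$.
\end{prop}

\begin{proof}
It is a local diffeomorphism by \eqref{eq:equiv} and \eqref{eq:jac1}. For injectivity we may assume that $\mu$ is supported on unit vectors that span $\R^d$.

For $0<\eps<1/2$, let $\mu_\eps=(1-\eps)\mu+\eps(-I)_\#\mu$. With $\xi=Gx/\sqrt{x^\top Gx}$,
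\[
4\eps(1-\eps)\,\E[\xi\xi^\top]\preceq\Phi_{\mu_\eps}(G)\preceq\E[\xi\xi^\top]\preceq G .
\]
So $\Phi_{\mu_\eps}$ maps all of $\mathcal P_d$ into $\mathcal P_d$. Since $|\xi|^2\ge x^\top Gx$, we also have $\tr\Phi_{\mu_\eps}(G)\ge c_\eps\tr G$ for some $c_\eps>0$. These bounds show that $\Phi_{\mu_\eps}$ is proper. A proper local diffeomorphism of a convex open set into itself is a covering, and hence a bijection.

Suppose that $\Phi_\mu(G_1)=\Phi_\mu(G_2)\succ0$. By the implicit function theorem there are $G_i(\eps)\to G_i$ at which $\Phi_{\mu_\eps}$ takes this same value. Then $G_1(\eps)=G_2(\eps)$, so $G_1=G_2$.
\end{proof}

\begin{cor}\label{cor:null}
For $2\le d<n$, the map $F:\M_d^+\to\M_d$ is a local diffeomorphism. The preimage under $F$ of a negligible set is negligible.
\end{cor}

\begin{proof}
The positive semidefinite matrices of rank $d$ with positive diagonal are fibred by their range, with fibres $\{XGX^\top:G\in\mathcal P_d\}$. The smooth map $XGX^\top\mapsto X\Phi_X(G)X^\top$ preserves each fibre and is a local diffeomorphism along it, wherever $\Phi_X(G)\succ0$. It is therefore a local diffeomorphism there. Since $\corr$ is a submersion onto $\M_d$, the first claim follows from \eqref{eq:lift}.

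For $2\le d<n$, the set $\M_d\setminus\M_d^+$ has volume zero, because $d+1$ generic points of the sphere are affinely independent. It remains to consider $F:\M_n\to\M_{n-1}$. By the first claim, this map is a submersion near $\M_{n-1}^+$. It is analytic and $\M_n$ is connected, so it is a submersion almost everywhere.
\end{proof}

\section{Long-time Behavior of Almost Every Orbit}\label{sec:long}

In this section $n$ is fixed, and all constants may depend on it.

\subsection{Leaky sets}

\begin{defi}
Let $r\ge2$, and let $U$ be open with compact closure in $\M_r^+$. Put
\[
U_T=\{R\in U:F^j(R)\in U\text{ for }0\le j\le T\}.
\]
We call $U$ \emph{leaky} if the volume of $U_T$ in $\M_r$ is $O(e^{-cT})$ for some $c>0$.
\end{defi}

The cone $\mathcal P_r$ has infinite volume, so expansion alone does not force orbits to escape. The next lemma uses the fact that the part of the cone reached by $U_T$ has volume only polynomial in $T$.

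\begin{lemma}\label{lem:leaky}
Let $U$ be open with compact closure in $\M_r^+$, and let $\varrho:\M_r\to(0,\infty)$ be continuous. If $\Jac\cdot(\varrho\circ F)>\varrho$ on $\overline U$, then $U$ is leaky.
\end{lemma}

\begin{proof}
Fix $X\in\R^{n\times r}$ of rank $r$ with row norms in $[\frac12,4]$. The constants below do not depend on $X$. Let
\[
\mathcal G_T(X)=\{G:\ \tfrac12I\prec G\prec2I,\ \corr(XGX^\top)\in U_T\}.
\]
On this set the $T$-th iterate of $\Phi_X$ is injective by Proposition~\ref{prop:inj}. Its Jacobian with respect to $\vol$ is at least $c\,\theta^T$ for some $\theta>1$, because the factors $\varrho$ telescope.

Let $G'$ lie in the image, and put $P=XG'X^\top$. By \eqref{eq:lift}, each step multiplies the diagonal entries by factors that are bounded above and below. So $|\log P_{ii}|\le C(T+1)$. Since $\corr(P)\in U$, there is a set $\alpha$ of $r$ indices such that $\det\corr(P_{\alpha\alpha})\ge c$.

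For each such $\alpha$, the map $G'\mapsto P_{\alpha\alpha}$ is a congruence, so it preserves $\vol$. Take as coordinates $u_i=\log P_{ii}$ for $i\in\alpha$, together with the off-diagonal entries of $Q=\corr(P_{\alpha\alpha})$. In these coordinates $\mathrm d\!\vol=(\det Q)^{-(r+1)/2}\,\mathrm du\,\mathrm dQ$. Summing over $\alpha$, the image has volume at most $C(T+1)^r$. Hence
\[
\vol\mathcal G_T(X)\le C(T+1)^r\theta^{-T}.
\]

Now let $\mathcal X_T$ be the set of matrices $X$ with row norms in $[1,2]$ and $\corr(XX^\top)\in U_T$. Consider the pairs $(X,G)$ with $\frac12I\prec G\prec2I$ and $XG^{1/2}\in\mathcal X_T$. For fixed $G$, the section is $\mathcal X_TG^{-1/2}$. For fixed $X$, it is contained in $\mathcal G_T(X)$, and it is empty unless the row norms of $X$ lie in $[\frac12,4]$. By Fubini's theorem, $\mathcal X_T$ has Lebesgue measure at most $C(T+1)^r\theta^{-T}$. The map $X\mapsto\corr(XX^\top)$ is a submersion and $\overline U$ is compact, so the same bound holds for $U_T$.
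\end{proof}

An orbit of asymptotic rank $r$ need not lie in $\M_r$. It approaches $\M_r$ so quickly, however, that estimates on $\M_r$ still apply to it.

\begin{prop}\label{prop:transfer}
If $U\subset\M_r^+$ is leaky, then $\{R_0:\omega(R_0)\subset U\}$ is negligible.
\end{prop}

\begin{proof}
\textbf{Step 1: reduction.} Exhaust $U$ by compact sets and apply Corollary~\ref{cor:null}. It then suffices to prove the following for each compact $\Omega\subset U$: for some $\eps>0$, the set $\mathcal Z$ of matrices whose whole orbit stays within distance $\eps$ of $\Omega$ is negligible. We take $\eps$ so small that every point of $\M_r$ within $2\eps$ of $\Omega$ lies in $U$, and that $\mathcal Z$ contains no matrix of rank less than $r$.

Fix $d\ge r$. By spectral truncation, each element of $\mathcal Z\cap\M_d$ has the form
\[
\varphi(X):=\corr(XX^\top+YY^\top),
\]
where $X\in\R^{n\times r}$ has row norms in $(\frac12,2)$ and $Y\in\R^{n\times(d-r)}$ satisfies $\|Y\|^2<2\eps$. At pairs $(X,Y)$ of full rank, this parametrization is a submersion onto $\M_d$. By Fubini's theorem it is enough to fix $Y$ and to show that the set $\mathcal Z_Y$ of such $X$ with $\varphi(X)\in\mathcal Z$ is Lebesgue null. For small $\eps$, the set $\mathcal Z_Y$ lies in a compact set of matrices of rank $r$ that does not depend on $\eps$ or $Y$.

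\textbf{Step 2: the projected iterates are submersions.} Let $\pi$ be the nearest-point projection from $\mathcal S$ onto $\M_r$, which is smooth near $\overline U\cup F(\overline U)$. Let $\mathbf n(R)=R-\pi(R)$. Near this compact set, $|\mathbf n(R)|$ is comparable to $\sigma_{r+1}(R)$, as one sees by truncating the spectrum and renormalizing the diagonal. By \eqref{eq:square}, the smooth map $\mathbf n\circ F$ vanishes to second order on $\M_r$. Thus, near $\overline U$,
\begin{equation}\label{eq:normal}
|\mathbf n(F(R))|\le C|\mathbf n(R)|^2,\qquad\|D(\mathbf n\circ F)(R)\|\le C|\mathbf n(R)|.
\end{equation}
Write $\varphi_k=F^k\circ\varphi$, $\psi_k=\pi\circ\varphi_k$ and $\mathbf n_k=\varphi_k-\psi_k$, and put $\eps_k=\eps^{2^{k-2}}$. The map $\mathbf n_0$ is smooth in $(X,YY^\top)$ and vanishes when $Y=0$. With \eqref{eq:normal} and the chain rule, this gives, at every point of $\mathcal Z_Y$ and for small $\eps$,
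\[
|\mathbf n_k|\le\eps_k,\qquad\|D\varphi_k\|\le C^{k+1},\qquad\|D\mathbf n_k\|\le C^{k+1}\eps_k .
\]
Here and below $C$ does not depend on $k$ or $\eps$. Differentiating $\psi_{k+1}=\pi\circ F(\psi_k+\mathbf n_k)$ and enlarging $C$, we get
\[
\|D\psi_{k+1}-DF(\psi_k)D\psi_k\|\le C^{k+1}\eps_k .
\]

Let $l=\dim\M_r$ and $s_k=\sigma_l(D\psi_k)$. There is $c>0$, independent of small $\eps$, with two properties. First, $s_0\ge c$, because $X\mapsto\corr(XX^\top)$ is a submersion. Second, by Corollary~\ref{cor:null}, $|DF(R)v|\ge2c|v|$ for $R\in U$ and $v$ tangent to $\M_r$. Hence $s_{k+1}\ge2cs_k-C^{k+1}\eps_k$. Fix $\eps$ so small that $C^{k+1}\eps_k\le c^{k+2}$ for all $k$. By induction, $s_k\ge c^{k+1}$ on $\mathcal Z_Y$.

\textbf{Step 3: there are no density points.} Fix $X\in\mathcal Z_Y$, and let $B_k$ be the ball of radius $e^{-k^2}$ around $X$. For large $k$, the maps $\varphi_0,\dots,\varphi_k$ send $B_k$ within $2\eps$ of $\Omega$, and the chain rule gives $\|D^2\psi_k\|\le e^{O(k)}$ on $B_k$. So $D\psi_k$ differs from $D\psi_k(X)$ by at most $\frac12c^{k+1}$ on $B_k$. On each slice of $B_k$ parallel to $(\ker D\psi_k(X))^\perp$, the map $\psi_k$ is then injective, with a $2c^{-k-1}$-Lipschitz inverse. Consequently, for every Borel set $A\subset\M_r$,
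\begin{equation}\label{eq:pull}
\operatorname{Leb}\big(B_k\cap\psi_k^{-1}(A)\big)\le e^{O(k)}\vol_{\M_r}(A).
\end{equation}

If $X'\in\mathcal Z_Y\cap B_k$ and $k$ is large, induction on $j\le k^3$ gives
\[
|F^j(\psi_k(X'))-\varphi_{k+j}(X')|\le C^j\eps_k\le\eps\qquad\text{and}\qquad F^j(\psi_k(X'))\in U .
\]
Thus $\psi_k(X')\in U_{k^3}$. Since $U$ is leaky, \eqref{eq:pull} gives, for some $c'>0$,
\[
\operatorname{Leb}(\mathcal Z_Y\cap B_k)\le e^{O(k)-c'k^3}=o(\operatorname{Leb}B_k).
\]
No point of $\mathcal Z_Y$ is a density point, so $\mathcal Z_Y$ is null.
\end{proof}

\subsection{Instability of the fixed points of higher rank}

\begin{prop}\label{prop:unstable}
Let $R\in\M_r$ be a fixed point of $F$, with $r\ge2$. Then $DF(R)$ has an eigenvalue on the tangent space of $\M_r$ whose real part is at least $2(r+1)/(r+2)\ge3/2$.
\end{prop}

\begin{proof}
\textbf{Step 1: a fixed point in the cone.} Write $R=XX^\top$, where $X\in\R^{n\times r}$ has unit rows $x_i$. The equation $F(R)=R$ reads $X\Sigma X^\top=\Lambda XX^\top\Lambda$, with $\Lambda=\diag(\ell_i)$ and $\ell_i=|\Sigma^{1/2}x_i|>0$. Comparing ranges gives $\Lambda X=Xh^\top$ for some $h\in\R^{r\times r}$. Thus
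\[
hx_i=\ell_ix_i,\qquad\Sigma=h^\top h .
\]
The matrix $h$ need not be symmetric, but it is diagonalizable with positive eigenvalues. Put
\[
\Psi(G)=h^{-\top}\Phi_X(G)h^{-1},\qquad\chi(G)=\corr(XGX^\top).
\]
Then $\Psi(I)=I$. Since $Xh^{-\top}=\Lambda^{-1}X$, identity \eqref{eq:lift} gives $\chi\circ\Psi=F\circ\chi$.

\textbf{Step 2: the trace identity.} By \eqref{eq:DPhi},
\[
D\Psi(I)A=\big(hAh^{-1}+h^{-\top}Ah^\top\big)-\tfrac12\E\big[q_A\,h^{-\top}(xy^\top+yx^\top)h^{-1}\big].
\]
On symmetric matrices, the map $A\mapsto PAQ^\top+QAP^\top$ has trace $\tr P\tr Q+\tr(PQ)$. So the first term has trace $\tr h\,\tr h^{-1}+\tr(hh^{-\top})$.

A map $A\mapsto(x^\top Ax)M$ has trace $x^\top Mx$. Since $h^{-1}x=x/\ell$ on the support of $\mu$, the subtracted term has trace
\[
\E[\ell^{-2}\,x\cdot y]=\E[y^\top h^{-2}x]=\tr(h^{-2}\Sigma)=\tr(hh^{-\top}).
\]
Therefore, by the Cauchy--Schwarz inequality,
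\begin{equation}\label{eq:trace}
\tr D\Psi(I)=\tr h\,\tr h^{-1}\ge r^2 .
\end{equation}
The map $\Psi$ is homogeneous of degree one, so one eigenvalue of $D\Psi(I)$ is $1$. The other $(r-1)(r+2)/2$ eigenvalues sum to at least $r^2-1$. One of them therefore has real part at least $2(r+1)/(r+2)$.

\textbf{Step 3: passing to $F$.} It suffices to show that $D\Psi(I)$ is the identity on $\ker D\chi(I)$. An eigenvector for the eigenvalue just found then lies outside the complexified kernel, and $D\chi(I)$ maps it to an eigenvector of $DF(R)$.

If $D\chi(I)A=0$, then $XAX^\top=\Gamma XX^\top+XX^\top\Gamma$ for a diagonal matrix $\Gamma$. Projecting onto the orthogonal complement of the range of $X$ shows that $\Gamma X=Xa$ for some $a\in\R^{r\times r}$. Hence $A=a+a^\top$. The matrix $a$ commutes with $h^\top$, because $\Gamma$ commutes with $\Lambda$.

Let $G_t=e^{ta}e^{ta^\top}$. The rows of $Xe^{ta}=e^{t\Gamma}X$ are positive multiples of those of $X$, so \eqref{eq:equiv} gives $\Phi_X(G_t)=e^{ta}\Sigma e^{ta^\top}$. Thus $\Psi(G_t)=G_t$. Differentiating at $t=0$ gives $D\Psi(I)A=A$.
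\end{proof}

\begin{thm}[Generic limits]\label{thm:limits}
For every $n\ge3$, the set of correlation matrices whose orbit converges to a limit that is not a sign matrix is negligible.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:rank}, such a limit is a fixed point $R\in\M_r^+$ with $r\ge2$. We show that $R$ has a leaky neighbourhood.

In a chart of $\M_r$ at $R$, split the space as $E^u\oplus E^{cs}$, according to the eigenvalues of $DF(R)$ of modulus greater than $1$ and at most $1$. By Proposition~\ref{prop:unstable}, $E^u\neq0$. Choose norms and constants $\theta_1>\theta_2>1$ such that $DF(R)$ expands $E^u$ by at least $\theta_1$ and has norm at most $\theta_2$ on $E^{cs}$. Fix $\theta\in(\theta_2,\theta_1)$.

Take two points of a small ball $U$ around $R$ whose difference $v$ satisfies $|v^u|\ge|v^{cs}|$. The difference of their images satisfies the same inequality, and its unstable component has norm at least $\theta|v^u|$. Every slice of $U_T$ parallel to $E^u$ therefore has diameter $O(\theta^{-T})$, and $U$ is leaky.

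Countably many such neighbourhoods cover the fixed points of each rank $r\geq2$. Proposition~\ref{prop:transfer} concludes the proof.
\end{proof}

\subsection{Rank collapse and convergence}

\begin{thm}\label{thm:conv}
For every $n\ge3$ and almost every $R_0$, the following hold.
\begin{enumerate}
\item[\textup{(i)}] The asymptotic rank is at most $11$.
\item[\textup{(ii)}] If $\limsup_k\overline R_k\le1/9$, then $R_k$ converges doubly exponentially to a sign matrix.
\end{enumerate}
\end{thm}

\begin{proof}
For $r\ge2$ and a continuous function $\varrho>0$ on $\M_r$, let
\[
O_{r,\varrho}=\{R\in\M_r^+:\Jac(R)\,\varrho(F(R))>\varrho(R)\}.
\]
By Lemma~\ref{lem:leaky}, this open set is an increasing union of countably many leaky sets. Since $\omega(R_0)$ is compact, Proposition~\ref{prop:transfer} shows that $\{R_0:\omega(R_0)\subset O_{r,\varrho}\}$ is negligible.

For $r\ge12$, take $\varrho(R)=(1-\overline R)^{1+r/2}$. Then $O_{r,\varrho}=\M_r^+$ by \eqref{eq:jac2}, which proves (i).

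For $r\ge2$ and $\varrho=1$, bound \eqref{eq:jac1} shows that $O_{r,\varrho}$ contains every $R\in\M_r^+$ with $\overline R\le1/9$. So almost every orbit that satisfies the condition in (ii) has $r=1$, and Lemma~\ref{lem:rank} applies.
\end{proof}

The condition in (ii) can be guaranteed by a property of the input. Call $u\in\R^n$ \emph{$\delta$-balanced} if it has at most $(\frac12+\delta)n$ strictly positive entries. Call a matrix $\delta$-balanced if every vector in its range is.

\begin{cor}\label{cor:balanced}
A $\delta$-balanced correlation matrix satisfies $\overline R\le4\delta^2$. Almost every $\frac16$-balanced $R_0$ has an orbit that converges to a sign matrix.
\end{cor}

\begin{proof}
Let $R$ be the Gram matrix of unit vectors $x_i$, and let $\zeta$ be a standard Gaussian vector. The vectors $\pm(\zeta\cdot x_i)_i$ lie in the range of $R$. So $\beta=\frac1n\sum_i\sign(\zeta\cdot x_i)$ satisfies $|\beta|\le2\delta$ almost surely, and
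\[
\sqrt{2/\pi}\,|m|^2=\E_\zeta[\beta\,\zeta\cdot m]\le2\delta\sqrt{2/\pi}\,|m| .
\]
This proves the first claim. The range of $R_{k+1}$ lies in the image under $\Delta_k$ of the range of $R_k$, so $F$ preserves $\delta$-balance. The second claim now follows from Theorem~\ref{thm:conv}(ii).
\end{proof}

\section{Convergence on Random Data}\label{sec:random}

\subsection{Sign patterns along an orbit}

A matrix of full rank is never $\frac16$-balanced. We show instead that the relevant sign patterns at late times come from vectors that $R_0$ stretches strongly.

\begin{lemma}\label{lem:back}
If $R_kw\ne0$, there is $w_0\neq0$ such that $R_0w_0$ has the same entrywise signs as $R_kw$, and
\[
\frac{|R_0w_0|}{|w_0|}\ge\Big(\frac{|R_kw|}{|w|}\Big)^{2^{-k}}\prod_{j<k}\|\Delta_j\|^{-2^{-j}} .
\]
Moreover, $\|\Delta_j\|^{-1}\ge1-\overline R_j^{\,1/2}$ for every $j$.
\end{lemma}

\begin{proof}
Put $w_k=w$, $w_j=JR_j\Delta_jw_{j+1}$ and $u_j=R_jw_j$. Then $u_{j+1}=\Delta_ju_j$, so all the $u_j$ have the same signs. Also $|w_j|^2=w_{j+1}\cdot u_{j+1}\le|w_{j+1}||u_{j+1}|$. Hence
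\[
\frac{|u_j|}{|w_j|}\ge\|\Delta_j\|^{-1}\Big(\frac{|u_{j+1}|}{|w_{j+1}|}\Big)^{1/2},
\]
and the first claim follows by iteration. For the second, the $i$-th entry of the $i$-th centered row of a correlation matrix is $1-x_i\cdot m\ge1-|m|$.
\end{proof}

Below, ``with high probability'' means with probability tending to one as $n\to\infty$.

\begin{lemma}\label{lem:haar}
For each $\delta\in(0,1)$ there are $\eps,\eta>0$ with the following property. Let $\mathcal E\subset\R^n$ be a uniformly random subspace of dimension $\lfloor\eps n\rfloor$. With high probability, every unit vector within distance $\eta$ of $\mathcal E$ is $\delta$-balanced.
\end{lemma}

\begin{proof}
Write a uniform unit vector as $v=\zeta/|\zeta|$, with $\zeta$ standard Gaussian. We have $\mathbb P(\zeta_i>-\delta)\le\frac12+\frac25\delta$, and $|\zeta|\le2\sqrt n$ except with exponentially small probability. By Hoeffding's inequality, except with probability $2e^{-c(\delta)n}$, at most $\frac{1+\delta}2n$ entries of $v$ exceed $-\delta/(2\sqrt n)$.

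In that case every $u$ with $|u-v|\le3\eta$ has at most $\frac{1+\delta}2n+36\eta^2\delta^{-2}n$ positive entries. It is thus $\delta$-balanced if $72\eta^2\le\delta^3$. Realize $\mathcal E$ as a random rotation of a fixed subspace, and take a union bound over an $\eta$-net of its unit sphere. Such a net needs at most $(3/\eta)^{\eps n}$ points, so it suffices to choose $\eps<c(\delta)/\log(3/\eta)$.
\end{proof}

\subsection{Gaussian data}

\begin{thm}\label{thm:gauss}
Let $Z\in\R^{n\times p}$ have independent standard Gaussian entries, where $3\le p=O(n)$, and let $R_0=\corr(ZJ_pZ^\top)$. Fix $\delta>0$. With high probability, $R_k$ converges as $k\to\infty$ to a sign matrix whose two blocks have at most $(\frac12+\delta)n$ elements each.

If also $\liminf p/n>0$, then for each fixed $k$ we have $n^{-2}\sum_{i,j}(R_k)_{ij}^2\to0$ in probability. Thus the number of iterations needed to approach a sign matrix tends to infinity with $n$.
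\end{thm}

\begin{proof}
We may assume that $\delta\le1/6$. The Wishart matrix $P=ZJ_pZ^\top/(p-1)$ has the law of $O\Lambda O^\top$, where $\Lambda$ is diagonal with nonincreasing entries and $O$ is an independent Haar orthogonal matrix. Take $\eps$ and $\eta$ from Lemma~\ref{lem:haar}, and let $\mathcal E$ be the span of the first $\lfloor\eps n\rfloor$ columns of $O$. By passing to subsequences, we may assume that $p/n$ converges.

If $p/n\to0$, then $\mathcal E$ eventually contains the range of $P$. So $R_0$ is $\delta$-balanced with high probability, and Corollary~\ref{cor:balanced} gives convergence. The columns of every $R_k$ and their negatives are $\delta$-balanced, which bounds the two blocks.

Assume from now on that $n/p\to\gamma\in(0,\infty)$. We use two standard facts \cite{bs}. The spectral distribution of $P$ converges in probability to the Marchenko--Pastur law, which has mean $1$, right edge $b=(1+\sqrt\gamma)^2$, and no atom at $b$. Also $\|P\|\to b$ in probability. Let $M_j$ be the moments of that law, so that $M_j^{1/j}\to b$.

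\textbf{Step 1: a fixed number of iterations.} All limits in this step are in probability. Let $e=\one/\sqrt n$. Concentration of measure on the sphere, polarization and a union bound give, for each fixed integer $a\geq0$,
\[
\max_i|(P^a)_{ii}-M_a|\to0,\qquad\max_i|(P^ae)_i|\to0 .
\]
Define $P_0=P$ and $P_{k+1}=P_kJP_k$. Expanding $J=I-ee^\top$ writes $P_k-P^{2^k}$ as a sum of a fixed number of matrices $P^aee^\top P^{a'}$, with coefficients bounded in probability. Hence $\max_i|(P_k)_{ii}-M_{2^k}|\to0$. By induction on $k$,
\[
\|R_k-P_k/M_{2^k}\|\to0,\qquad\big\|\Delta_k^{-2}-(M_{2^{k+1}}/M_{2^k}^2)\,I\big\|\to0 .
\]
In particular $\|R_k\|$ is bounded in probability. Both $\overline R_k$ and $n^{-2}\sum_{i,j}(R_k)_{ij}^2$ are at most $\|R_k\|/n$, so both tend to zero. This proves the last assertion of the theorem. Furthermore, for each fixed $k_0$, telescoping gives
\begin{equation}\label{eq:tele}
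\prod_{j<k_0}\|\Delta_j\|^{-2^{-j}}\to M_{2^{k_0}}^{2^{-k_0}} .
\end{equation}

\textbf{Step 2: strongly stretched vectors are balanced.} There is $b'<b$ such that, with high probability, $P$ has norm at most $b'$ on $\mathcal E^\perp$. For every unit vector $w$ we then have
\[
|Pw|^2\le\|P\|^2-(\|P\|^2-b'^2)\operatorname{dist}(w,\mathcal E)^2,\qquad \operatorname{dist}(Pw,\mathcal E)\le b'\operatorname{dist}(w,\mathcal E).
\]
Recall that $\|R_0-P\|\to0$ and $\|P\|\to b$. For a small enough constant $\xi>0$, the inequality $|R_0w|\ge b-\xi$ therefore puts $R_0w/|R_0w|$ within distance $\eta$ of $\mathcal E$. By Lemma~\ref{lem:haar}, with high probability, for all $w$,
\begin{equation}\label{eq:edge}
|R_0w|\ge(b-\xi)|w|\quad\Longrightarrow\quad R_0w\text{ is $\delta$-balanced}.
\end{equation}

\textbf{Step 3: the whole orbit.} Fix $k_0$ with $(M_{2^{k_0}}/9)^{2^{-k_0}}>b-\xi/2$. We work on the event that \eqref{eq:edge} holds, that $\overline R_j\le4/9$ for $j\le k_0$, and that
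\[
9^{-2^{-k_0}}\prod_{j<k_0}\|\Delta_j\|^{-2^{-j}}\ge b-\xi/2 .
\]
By Steps 1 and 2, this event has high probability.

Let $k>k_0$, and suppose that $\overline R_j\le4/9$ for all $j<k$. Then $\|\Delta_j\|^{-1}\ge1/3$ for those $j$. So Lemma~\ref{lem:back} and \eqref{eq:edge} give
\begin{equation}\label{eq:late}
\Big(\frac{|R_kw|}{|w|}\Big)^{2^{-k}}\ge\frac{b-\xi}{b-\xi/2}\quad\Longrightarrow\quad R_kw\text{ is $\delta$-balanced}.
\end{equation}
If $\overline R_k>4/9$, then $|R_k\one|/|\one|\ge n\overline R_k\ge1$, so $R_k\one$ is $\delta$-balanced. In terms of the unit vectors of $R_k$, its entries are $n\,x_i\cdot m$. Hence
\[
|m|=\frac1n\sum_ix_i\cdot\frac m{|m|}\le\frac12+\delta\le\frac23,
\]
which contradicts $\overline R_k=|m|^2>4/9$. By induction, $\overline R_k\le4/9$ and \eqref{eq:late} hold for all $k>k_0$.

Now let $R\in\omega(R_0)$ and $Rw\ne0$. Along a subsequence with $R_k\to R$, the quantity $(|R_kw|/|w|)^{2^{-k}}$ tends to $1$. So $R_kw$ is eventually $\delta$-balanced, and so is its limit $Rw$. Thus every $R\in\omega(R_0)$ is $\delta$-balanced, and Corollary~\ref{cor:balanced} gives $\limsup_k\overline R_k\le4\delta^2\le1/9$.

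The law of $R_0$ gives no mass to negligible sets. By Theorem~\ref{thm:conv}(ii), the orbit converges to a sign matrix almost surely on our event. The limit is $\delta$-balanced, which bounds its two blocks.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:concl}

For any number of objects and almost every input, CONCOR has no limit other than a bipartition. The reason is the trace identity \eqref{eq:trace}, which makes every other fixed point unstable. Volume expansion adds a bound on the asymptotic rank that does not depend on $n$. It also gives convergence for almost every balanced input, and with high probability for Gaussian data.

\subsection{Future Research Directions}

Whether almost every orbit converges for each fixed $n\ge5$ is not decided here. By Theorems~\ref{thm:limits} and~\ref{thm:conv}, a failure would require a set of positive measure of non-convergent orbits with asymptotic rank between $2$ and $11$ and with $\limsup_k\overline R_k>1/9$. To exclude it, it would suffice to find, in each of these ten ranks, a continuous density $\varrho>0$ with $\Jac\cdot(\varrho\circ F)>\varrho$. Formula \eqref{eq:exact} is exact, whereas the estimates leading to \eqref{eq:jac2} are far from sharp. It would also be interesting to determine how fast the number of iterations grows in Theorem~\ref{thm:gauss}, and to extend that theorem to other distributions of the entries.

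\end{document}
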